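# A Short Proof of the Node Sensitivity of Edge-Addition Degree Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Day, Li, and Lyu showed that if a graph is projected to maximum degree θ by adding its edges greedily in a stable order, then the degree histogram has node sensitivity at most 2θ+1, and the cumulative degree histogram (up to bin θ) has node sensitivity at most θ+1. Their proof, like every later one we know, inserts the edges of the differing node one at a time and follows the chain of decisions that each insertion alters. We prove both bounds together in a few lines, with neither step. Deleting a node has the same effect on the other nodes as starting its degree counter at θ, and processing an edge never increases the L1 distance between two vectors of counters.

**Keywords:** Node differential privacy; Graph projection; Nonexpansive maps

## 1. INTRODUCTION

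Node differential privacy (node-DP) hides the presence of one node together with all of its edges. A single node can change the degree of every other node, so degree histograms are usually published only after the graph has been projected to one of bounded degree. The noise then depends on how far one node can move the histogram of the projected graph.

In this paper, we revisit the main result of Day, Li, and Lyu [5, Lemmas 1 and 4]. For their edge-addition projection, with degree bound θ and any stable edge ordering, one node moves the histogram by at most 2θ+1 and the cumulative histogram by at most θ+1 in L1 distance. The difficulty is that one new edge can displace a second, which makes room for a third, and so on across the graph. Existing proofs separate these cascades and trace each one. We avoid them by moving the difference between the two graphs into the *initial state* of the algorithm. Our contributions are the following:

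1. We prove both bounds, with the original constants and hypotheses, from one inequality about a single step of the algorithm. The whole proof is in Sections 3.1 and 3.2, and it uses no outside result.

2. We show that the same argument gives the other sensitivity bounds in [5]. The privacy guarantees of [5] follow, provided that post-processing does not read the graph or its exact size.

3. We recover in a few more lines the recent bounds [1, 3] on the total retained weight, for edge weights in [0,1] processed in nonincreasing order.

The bounds are all known, and what we contribute is the proof. Section 2 fixes notation and describes the existing proofs. Section 3 gives ours, and Section 4 compares them. Section 5 credits related ideas, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Graphs are finite, simple, and undirected, and $\theta\ge1$ is an integer. We write $G\simeq G'$ if one graph is obtained from the other by deleting a node and its incident edges. An edge ordering $\Lambda$ assigns to each graph $G$ a list $\Lambda(G)$ of its edges. It is **stable** if, whenever $G\simeq G'$, their common edges occur in the same relative order in $\Lambda(G)$ and $\Lambda(G')$. We fix a stable ordering throughout.

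Algorithm 1 is the procedure of [5], except that we make the initial counters an input.

---

**Algorithm 1** Edge addition from a given state.

**Input:** A list $L$ of edges on a node set $W$, and a *state* $x\in\{0,\dots,\theta\}^W$.

```
for each edge {u,v} of L, in order:
    if x(u) < θ and x(v) < θ:
        keep the edge, and add 1 to x(u) and to x(v)
    else:
        skip the edge
```

---

The counters always stay in $\{0,\dots,\theta\}$. The projection $\pi_\theta(G)$ consists of all nodes of $G$ and the edges kept when $\Lambda(G)$ is processed from the zero state. The final state of that run is the degree vector of $\pi_\theta(G)$.

**Histograms.** For $0\le k\le\theta$, bin $k$ of $\mathsf{hist}$ counts the entries of a degree vector that equal $k$, and bin $k$ of $\mathsf{cumhist}$ counts those that are at most $k$. In [5], $\mathsf{hist}$ may be padded with zeros and bin 0 of $\mathsf{cumhist}$ is omitted. Neither change increases an L1 distance.

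The **sensitivity** of a function $f$ is $\sup_{G\simeq G'}\|f(G)-f(G')\|_1$. Our task is to bound it for $\mathsf{hist}\circ\pi_\theta$ and $\mathsf{cumhist}\circ\pi_\theta$.

### 2.2 ε-Differential Privacy

An algorithm $\mathcal A$ satisfies $\epsilon$-node-DP if $\Pr[\mathcal A(G)\in S]\le e^\epsilon\Pr[\mathcal A(G')\in S]$ for all $G\simeq G'$ and all events $S$. The following standard facts are needed only in Section 3.3.

**Laplace Mechanism** [6]. If $f$ has sensitivity at most $\Delta$, then adding independent Laplace noise of scale $\Delta/\epsilon$ to its coordinates satisfies $\epsilon$-node-DP.

**Exponential Mechanism** [10]. Suppose that $q(\cdot,r)$ has sensitivity at most $\Delta$ for every $r$ in a fixed finite set. Then drawing $r$ with probability proportional to $\exp(\epsilon q(G,r)/(2\Delta))$ satisfies $\epsilon$-node-DP.

**Composition Properties** [9]. An $\epsilon_1$-node-DP step followed by an $\epsilon_2$-node-DP step, which may depend on the first output, satisfies $(\epsilon_1+\epsilon_2)$-node-DP. Further computation on the outputs alone preserves the guarantee.

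### 2.3 Existing Proofs

Let $v^+$ be the node in which two neighboring graphs differ. The proof in [5] has two stages. It first builds a sequence of intermediate inputs, each with one more retained edge at $v^+$. It then lists the decisions on which two consecutive runs disagree. These form a chain that alternates between the runs, and the degree changes cancel at the interior nodes of the chain. The cumulative bound reuses this construction and balances the number of chains against the number of bins affected by $v^+$.

Song et al. [14] use the same two stages to count high-degree nodes, and Mohapatra et al. [11] use them to count edges. The most recent treatments we know are those of Aden-Ali et al. [1, Section 4] and Bobocea and Smith [3, Appendix A], who handle weighted edges. They also rest on the alternating path created by each added edge.

## 3. PROPOSED PROOF

Section 3.1 analyzes one step of the projection, and Section 3.2 deduces the main result. Section 3.3 gives the consequences for privacy.

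### 3.1 One Step of the Projection

The following lemma holds for any two states, whether or not they are degree vectors of graphs.

LEMMA 1. *Processing the same edge in two states $x,y\in\{0,\dots,\theta\}^W$ does not increase $\|x-y\|_1$.*

PROOF OF LEMMA 1. If both states keep the edge, or both skip it, then $x-y$ is unchanged. Otherwise, say that $x$ keeps it and $y$ skips it. Then some endpoint $u$ has $x(u)<\theta=y(u)$. Incrementing $x(u)$ lowers the distance by 1, and incrementing $x$ at the other endpoint raises it by at most 1. □

### 3.2 Degree Histogram and Cumulative Degree Histogram

We now prove the main result, Lemmas 1 and 4 of [5].

THEOREM 2. *For every integer $\theta\ge1$, every stable edge ordering, and all $G\simeq G'$,*

$$\|\mathsf{hist}(\pi_\theta(G))-\mathsf{hist}(\pi_\theta(G'))\|_1\le 2\theta+1,$$

$$\|\mathsf{cumhist}(\pi_\theta(G))-\mathsf{cumhist}(\pi_\theta(G'))\|_1\le \theta+1.$$

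PROOF OF THEOREM 2. Say that $G=G'-v^+$. Run Algorithm 1 twice on the same list $\Lambda(G')$. Start the first run at zero, and start the second with $\theta$ at $v^+$ and zero elsewhere. Let $x$ and $y$ be the final states.

The vector $x$ is the degree vector of $\pi_\theta(G')$. The second run skips every edge at $v^+$, and by stability the remaining edges form the list $\Lambda(G)$. So $y$ is the degree vector of $\pi_\theta(G)$ with one extra entry, $y(v^+)=\theta$. The runs start at distance $\theta$, so Lemma 1 gives

$$\|x-y\|_1\le\theta. \tag{1}$$

Hence we can pass from the degree vector of $\pi_\theta(G')$ to that of $\pi_\theta(G)$ by at most $\theta$ *moves*, each changing one entry by 1 within $\{0,\dots,\theta\}$, and then one deletion of an entry equal to $\theta$. A move between $k$ and $k+1$ changes only bins $k$ and $k+1$ of $\mathsf{hist}$ and bin $k$ of $\mathsf{cumhist}$, each by 1. The deletion changes only bin $\theta$ of either histogram, by 1. The totals are at most $2\theta+1$ and $\theta+1$. □

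### 3.3 Parameter Selection and Privacy

The algorithms of [5] also select their parameters privately. The analysis of that step in [5] reuses the chain argument, so we check that our proof replaces it there too.

Fix an integer $\Theta$ and a finite set of candidates, both independent of the graph. A candidate is a bound $\theta\le\Theta$, together with a partition $\Omega$ of the bins into groups in the case of $(\theta,\Omega)$-Histogram. Let $c=\mathsf{hist}(\pi_\theta(G))$, restricted to the bins that $\Omega$ covers. Let $A$ be the linear map that replaces each bin by the average of its group. Let $N(G)$ count the nodes of degree greater than $\theta$ in $\pi_\Theta(G)$. The two quality functions of [5] are

$$q^h=-2N(G)-\|c-Ac\|_1-\frac{|\Omega|(2\theta+1)}{\epsilon_2},\qquad q^c=-2N(G)-\frac{\sqrt\theta\,(\theta+1)}{\epsilon_2}.$$

LEMMA 3. *For each candidate, $q^h$ has sensitivity at most $6\Theta+4$, and $q^c$ has sensitivity at most $2\Theta+2$.*

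Appendix A contains the short calculation.

Each algorithm first draws a candidate by the exponential mechanism with budget $\epsilon_1$, using $q^h$ or $q^c$ respectively. Then $(\theta,\Omega)$-Histogram adds Laplace noise of scale $(2\theta+1)/\epsilon_2$ to the group totals of $c$, while $\theta$-CumulativeHistogram adds noise of scale $(\theta+1)/\epsilon_2$ to the bins of $\mathsf{cumhist}(\pi_\theta(G))$.

LEMMA 4. *In either algorithm, releasing the selected candidate, the noisy vector, and anything computed from these alone satisfies $(\epsilon_1+\epsilon_2)$-node-DP.*

PROOF OF LEMMA 4. The selection satisfies $\epsilon_1$-node-DP by Lemma 3. Summing over disjoint groups does not increase L1 distance, so for each fixed candidate the noisy vector satisfies $\epsilon_2$-node-DP by Theorem 2. Composition finishes the proof. □

The tail correction in [5, Algorithm 5] takes the number of nodes as a loop limit. Since neighboring graphs have different sizes, that limit and the output length must be replaced by a public bound for Lemma 4 to cover this step. The post-processing argument in [5] needs the same proviso. It has no bearing on Theorem 2.

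## 4. EVALUATION

We compare the proof with the existing ones, and check that it loses neither the constants nor the finer degree and weight bounds that they provide.

### 4.1 Comparison with Existing Proofs

In Table 1, $t$ is the degree of $v^+$ in $\pi_\theta(G')$.

| | Existing proofs | This proof |
|---|---|---|
| Runs compared | $t+1$ in [5]; $\deg_{G'}(v^+)+1$ in [1] | 2 |
| Edge lists | One for each run | One common list |
| Object tracked | An alternating chain for each consecutive pair of runs | The number $\lVert x-y\rVert_1$ |
| Edges at $v^+$ | Inserted one at a time | Treated like all other edges in Lemma 1 |
| Cumulative bound | A further count, $t+(\theta-t+1)$, in [5] | The same count as for the histogram |

Table 1: The structure of the proofs.

### 4.2 Tightness

With bins $0,\dots,\theta$, both constants are attained for every $\theta$. Let $G$ consist of $\theta$ isolated nodes, and let $v^+$ be adjacent to all of them. The projection changes neither graph. The histograms have disjoint supports and totals $\theta$ and $\theta+1$, so their distance is $2\theta+1$. The cumulative histograms differ by $\theta$ in bin 0 and by 1 in bin $\theta$.

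### 4.3 Degrees and Edge Weights

Inequality (1) holds after every prefix of $\Lambda(G')$, by the same proof. At any such time, put $t=x(v^+)$. The node $v^+$ contributes exactly $\theta-t$ to the distance, so

$$\sum_{u\ne v^+}|x(u)-y(u)|\le t. \tag{2}$$

At the end of the list, this is the degree bound that the chains in [5] yield. It also gives the following result, whose upper bound is due to [1] and whose lower bound is due to [3].

LEMMA 5. *Suppose that edges have weights in $[0,1]$, that $G=G'-v^+$ inherits its weights from $G'$, and that the stable ordering lists edges by nonincreasing weight. If $w$ denotes total edge weight, then*

$$0\le w(\pi_\theta(G'))-w(\pi_\theta(G))\le\theta.$$

PROOF OF LEMMA 5. Suppose that after some prefix the first run has kept $m'$ edges and the second has kept $m$. Summing degrees gives

$$2(m'-m)=t+\sum_{u\ne v^+}\big(x(u)-y(u)\big).$$

By (2), the right side lies in $[0,2t]$, so $0\le m'-m\le\theta$. For each $s\in[0,1]$, the edges of weight greater than $s$ form a prefix. Apply the bound to that prefix and integrate over $s$. Each kept edge contributes exactly its weight. □

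## 5. RELATED WORK

**Projections under node-DP.** Degree-bounding projections for node-DP go back to Blocki et al. [2] and Kasiviswanathan et al. [8]. The edge-addition projection, stable orderings, and the statements of Theorem 2 and Lemmas 3 and 4 come from Day, Li, and Lyu [5]. So does the count of bins affected by a unit change of degree. The cancellation at a full endpoint in Lemma 1 is the local fact behind each link of their chain.

Jain, Smith, and Wagaman [7] use paths of disagreeing edges to bound the distance between the projected graphs themselves, for inputs with few high-degree nodes. Our argument tracks only degrees and does not replace that analysis.

**Nonexpansive maps.** L1 nonexpansiveness is a classical tool; see Crandall and Tartar [4]. The closest precedent we know for Lemma 1 is in queueing theory. Moyal and Perry [13, Lemma 4] show by induction over arrivals that two priority matching queues with the same input never move apart in L1. Moyal, Bušić, and Mairesse [12] treat further matching policies and use the property to prove sub-additivity. Modeling a deleted node as one with no remaining capacity is also a standard device in matching problems. Our proof combines these two ideas, and we know of no earlier use of that combination for the edge-addition projection.

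## 6. CONCLUSION

Under a stable ordering, the edge-addition projections of two neighboring graphs come from two runs on one edge list, started at distance θ. No step increases that distance. The bounds 2θ+1 and θ+1 then follow by counting bins.

## APPENDIX

### A. PROOF OF LEMMA 3

PROOF OF LEMMA 3. Apply the proof of Theorem 2 with degree bound $\Theta$. The two degree vectors are related by at most $\Theta$ moves and one deletion. Each of these changes the number of entries above $\theta$ by at most 1, so $2N$ has sensitivity at most $2\Theta+2$. The last term of each quality function does not depend on the graph. This proves the claim for $q^c$.

For $q^h$, let $c$ and $c'$ come from neighboring graphs. Averaging within groups does not increase the L1 norm, so by Theorem 2,

$$\big|\,\|c-Ac\|_1-\|c'-Ac'\|_1\,\big|\le\|c-c'\|_1+\|A(c-c')\|_1\le2(2\theta+1)\le4\Theta+2.$$

Adding $2\Theta+2$ gives $6\Theta+4$. □
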